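# Asymptotic Normality of the Weighted Composite Likelihood Estimator: A Dyadic Splitting Approach

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the consistency and asymptotic normality of the weighted composite likelihood estimator of Bevilacqua, Gaetan, Mateu, and Porcu (2012). The setting is an expanding lattice, finitely many lags, and a smooth, identifiable variogram model. Consistency assumes ergodicity, finite variance, and a negligible boundary. Normality assumes a stationary field with $4+\epsilon$ moments and polynomial strong mixing between rectangles, with the exponents in (N1) below; that condition had to be restored from a corrupt copy, as explained in Remark 1. The standardized limit also requires a nondegenerate score variance, which we show cannot be omitted. The required central limit theorem is proved in full, from the variance bound for sums and a rule for subdividing pairs of cubes.

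KEY WORDS: Central limit theorem; Composite likelihood; Increasing domain asymptotics; Strong mixing; Variogram.

## 1. INTRODUCTION

Composite likelihood (CL) makes covariance estimation feasible when a dataset is too large for the full likelihood. Curriero and Lele (1999) built a CL from differences of observations. Bevilacqua et al. (2012), hereafter BGMP, kept only nearby pairs and established consistency and asymptotic normality as the sampling region grows. Their proof verifies the hypotheses of two theorems on minimum contrast estimators (Guyon 1995). It takes the central limit theorem (CLT) for the empirical variogram from Lahiri, Lee, and Cressie (2002).

The difficulty lies in that CLT. The mixing condition concerns only pairs of rectangles, and it deteriorates as they grow. The usual arguments fall into two groups, and both ask for more.

The first group uses Stein's method, following Bolthausen (1982). It compares a site with everything outside a neighborhood of that site, and this exterior is not a rectangle. The second group uses Bernstein's blocks and needs a Lindeberg condition for the block sums. Li, Genton, and Sherman (2008) obtain it by assuming bounded moments of order greater than two for the normalized sums. Bevilacqua and Gaetan (2015) treat irregular locations, but assume a Gaussian field that is mixing over arbitrary sets.

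Here we prove the CLT directly. We show that cutting a sum along one hyperplane changes its characteristic function by a small multiple of $t^2$, and then we add up the errors over dyadic cubes. Higher moment inequalities for sums, other limit theorems for mixing variables, and general theorems on contrast estimators are not needed. The only external inputs are the covariance inequality for mixing variables and, for consistency without mixing, the mean ergodic theorem.

Several ingredients are borrowed. The linearization of the estimator is the classical minimum chi-square argument (Ferguson 1958). Truncation and the removal of a corridor are standard (Ibragimov and Linnik 1971). Repeated halving appears in Ibragimov (1975) and Tsirelson (2016), and the comparison of characteristic functions relative to $t^2$ in Gabetta, Toscani, and Wennberg (1995). The subdivision rule is a stopping argument in the manner of Calderón and Zygmund (1952). We have not seen it applied to the product of two separated sums, and this is the step that shortens the proof.

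Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. CL ESTIMATION

Let $\{Z(s),\,s\in\mathbb R^{d+1}\}$ be a space-time random field with $E\{Z(s+h)-Z(s)\}^2=2\gamma(h;\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^p$. Cutoff weights retain a finite set of lags $\mathcal M=\{h_1,\dots,h_q\}$. For a sampling region $R_n$, put
$$\mathring R_n=\{s\in R_n:\ s+h\in R_n\text{ for all }h\in\mathcal M\},\qquad N=|\mathring R_n|.$$
The estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$Q_n(\theta)=\sum_{h\in\mathcal M}\left\{\log\gamma(h;\theta)+\frac{\hat\gamma_n(h)}{\gamma(h;\theta)}\right\},\qquad \hat\gamma_n(h)=\frac1{2N}\sum_{s\in\mathring R_n}\{Z(s+h)-Z(s)\}^2 .$$
We write $\gamma(\theta)$ and $\hat\gamma_n$ for the corresponding vectors in $\mathbb R^q$, and set $e_n=\hat\gamma_n-\gamma(\theta_0)$. Let $\Gamma(\theta)$ be the $p\times q$ matrix with entries $\partial\gamma(h_k;\theta)/\partial\theta_l$, and let $B(\theta)=\operatorname{diag}\{\gamma(h_k;\theta)^{-2}\}$. The gradient of $Q_n$ is
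$$Q_n^{(1)}(\theta)=\Gamma(\theta)B(\theta)\{\gamma(\theta)-\hat\gamma_n\}.\tag{1}$$

## 3. ASYMPTOTIC PROPERTIES OF THE WEIGHTED CL ESTIMATOR

### 3.1 Setup

As in BGMP, $R_n=I_n\times F$, where $F\subset\mathbb R^{d_2}$ is finite, $d_1+d_2=d+1$, and $I_n=\lambda_nA_0\cap\mathbb Z^{d_1}$. Here $A_0\subset(-1/2,1/2]^{d_1}$ is an open neighborhood of the origin and $\lambda_n\to\infty$. The lags are such that $\mathring R_n$ is nonempty for large $n$.

The definition of $\mathring R_n$ gives $\mathring R_n=\mathring I_n\times\mathring F$ with $\mathring F$ fixed. Since $A_0$ contains a cube, $|\mathring I_n|$ has exact order $\lambda_n^{d_1}$. Moreover,
$$\hat\gamma_n=\frac1{|\mathring I_n|}\sum_{j\in\mathring I_n}Y_j,\qquad Y_j(h)=\frac1{2|\mathring F|}\sum_{x\in\mathring F}\{Z((j,x)+h)-Z((j,x))\}^2,\tag{2}$$
and $EY_j=\gamma(\theta_0)$.

We say that the boundary is *negligible* if $|I_n\setminus(I_n+j)|=o(|I_n|)$ for each $j\in\mathbb Z^{d_1}$. This holds in the setup of Li et al. (2008), which BGMP adopt.

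### 3.2 Consistency

**Proposition 1.** *Suppose that the boundary is negligible and that:*

- *(C1) $Z$ is strictly stationary, ergodic under the shifts in $\mathbb Z^{d_1}\times\{0\}$, and $EZ(s)^2<\infty$;*
- *(C2) $\Theta$ is compact and $\theta_0$ is an interior point;*
- *(C3) for each $h\in\mathcal M$, $\gamma(h;\cdot)$ is continuously differentiable and bounded away from zero on $\Theta$;*
- *(C4) $\theta_0$ is the unique minimizer over $\Theta$ of $K(\theta)=\sum_{h\in\mathcal M}\{\log\gamma(h;\theta)+\gamma(h;\theta_0)/\gamma(h;\theta)\}$.*

*Then $\hat\theta_n\to\theta_0$ in probability.*

### 3.3 Asymptotic Normality

The mixing coefficient of two $\sigma$-algebras is the supremum of $|P(G\cap G')-P(G)P(G')|$, with one event taken from each. Let $\alpha(a,b)$ be the largest such coefficient for the restrictions of $Z$ to two rectangles of volume at most $b$ and at distance at least $a$ in the maximum norm. Define
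$$\mathcal H_n=E\,Q_n^{(2)}(\theta_0),\qquad \mathcal J_n=N\,E\{Q_n^{(1)}(\theta_0)Q_n^{(1)}(\theta_0)'\},$$
where $Q_n^{(2)}$ is the Hessian.

**Proposition 2.** *Suppose that (C1)–(C4) hold and that:*

- *(N1) $E|Z(s)|^{4+\epsilon}<\infty$ and $\alpha(a,b)\le Ca^{-\kappa_1}b^{\kappa_2}$ for all $a,b\ge1$, where $0<\epsilon\le4$, $\kappa_1>(4+\epsilon)d_1/\epsilon$, and $0\le\kappa_2<\kappa_1/d_1$;*
- *(N2) for each $h\in\mathcal M$, $\gamma(h;\cdot)$ is twice continuously differentiable;*
- *(N3) $\Gamma(\theta_0)$ has rank $p$.*

*Then $\hat\theta_n\to\theta_0$ in probability, $\mathcal J_n$ is bounded, and for every $v\in\mathbb R^p$,*
$$E\exp\{iv'N^{1/2}\mathcal H_n(\hat\theta_n-\theta_0)\}-\exp(-v'\mathcal J_nv/2)\to0.\tag{3}$$
*If the smallest eigenvalue of $\mathcal J_n$ has positive lower limit, then*
$$N^{1/2}\mathcal J_n^{-1/2}\mathcal H_n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I_p).\tag{4}$$

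*Remarks:*

1. In the copy of BGMP available to us, (N1) is typographically corrupt. The left side of the bound does not involve $a$, both exponents have lost their subscripts, and the ranges read $a\ge b\ge1$, $\kappa_1>(4+\epsilon)d_1/2$, and $0\le\kappa<2\kappa_1/d_1$. Taken literally, this allows $\kappa=0$ and imposes no mixing. We have restored the condition of Lahiri et al. (2002), whose CLT BGMP invoke. We quote it from memory, having been unable to consult that article or its proof. Our threshold for $\kappa_1$ is the classical one for summable covariances, and it is at most $(4+\epsilon)d_1/2$ when $\epsilon\ge2$. No claim is made outside (N1) as stated above.

2. BGMP treat the limit of $\mathcal J_n$ as positive definite (their Section 3.4) without listing this as a hypothesis. Nondegeneracy is needed for (4), as the following example shows.

   Take a stationary, finitely dependent proper 3-coloring of $\mathbb Z$ (Holroyd and Liggett 2016). Going through the colors in order, mark each site that has no marked neighbor. The gaps between marks have length 2 or 3. Put $Z=0$ at the marks, $Z=\sqrt2$ inside gaps of length 2, and $Z=\sqrt3$ inside gaps of length 3. Use independent copies on the lines $s+\mathbb Zh$, where $h$ is the unit time lag.

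   Take one spatial site, $\mathcal M=\{h\}$, $\gamma(h;\theta)=\theta$, and $\Theta=[1/2,2]$. Then (C1)–(C4) and (N1)–(N3) hold with $\theta_0=1$. But any $N$ consecutive squared increments sum to an integer between $2N-2$ and $2N+2$. Hence $\hat\theta_n$ takes at most five values, and (4) fails.

3. The proof of Proposition 2 uses neither ergodicity nor a negligible boundary. Condition (N2) serves only to define $\mathcal H_n$.

### 3.4 A Central Limit Theorem Under Mixing Between Boxes

A *box* in $\mathbb Z^m$ is a product of integer intervals, and the length of a side is its number of points. For a field $(X_j)$ and a finite set $A$, write $S(A)=\sum_{j\in A}X_j$.

**Proposition 3.** *Let $X_j$, $j\in\mathbb Z^m$, be real, centered, and identically distributed, with $\|X_0\|_r<\infty$ for some $r>2$. Suppose that for all $g,\ell\ge1$, the restrictions of $X$ to any two boxes with sides at most $\ell$ and distance at least $g$ have mixing coefficient at most $Cg^{-\tau}\ell^{\kappa}$, where*
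$$\tau>mr/(r-2),\qquad \tau>\kappa\ge2m.$$
*Then:*

*(a) $\operatorname{var}S(A)\le C'\|X_0\|_r^2\,|A|$, with $C'$ depending only on $C,m,r,\tau$;*

*(b) if $A_n$ is any subset of a cube of side $L_n\to\infty$ and $t_n=O(L_n^{-m/2})$, then*
$$Ee^{it_nS(A_n)}-e^{-t_n^2\operatorname{var}S(A_n)/2}\to0.$$

## 4. CONCLUSIONS

The estimator depends on the data only through the finite vector $\hat\gamma_n$. Its consistency therefore follows from one inequality, and its linearization from one identity. What remains is Proposition 3, and the proof shows where each restriction in (N1) enters. The bound $\kappa_1>(4+\epsilon)d_1/\epsilon$ controls the variance. The bound $\kappa_2<\kappa_1/d_1$ leaves room for a thin corridor. Finally, $\epsilon\le4$ gives $\kappa_1>2d_1$, which offsets the number of pairs of subcubes at each scale.

## APPENDIX A: PROOF OF PROPOSITION 1

By (C3), $\sup_\Theta|Q_n-K|\le C\|e_n\|$. Since $Q_n(\hat\theta_n)\le Q_n(\theta_0)$,
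$$0\le K(\hat\theta_n)-K(\theta_0)\le2C\|e_n\|.\tag{A.1}$$
The function $K$ is continuous on a compact set and has a unique minimizer. Thus $\hat\theta_n\to\theta_0$ in probability whenever $e_n\to0$ in probability.

The mean ergodic theorem states that averages of an integrable, stationary, ergodic field on $\mathbb Z^{d_1}$, over finite sets with negligible boundary, converge in $L^1$ to its mean (Tempelman 1992). The sets $\mathring I_n$ have negligible boundary because $|I_n\setminus\mathring I_n|=o(|I_n|)$. Hence (2) gives $e_n\to0$ in $L^1$. $\square$

## APPENDIX B: PROOF OF PROPOSITION 2

**1. The empirical variogram.** Fix $w\in\mathbb R^q$ and put $X_j=w'(Y_j-EY_j)$. We apply Proposition 3 with
$$m=d_1,\qquad r=2+\epsilon/2,\qquad \tau=\kappa_1,\qquad \kappa=\max(2d_1,d_1\kappa_2).$$
The moment and exponent conditions follow from (N1), because $r/(r-2)=(4+\epsilon)/\epsilon\ge2$.

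For a fixed $\rho\ge1$, each $X_j$ is a function of $Z$ on $(j,0)+[-\rho,\rho]^{d+1}$. Two boxes with sides at most $\ell$ and distance at least $g\ge4\rho$ therefore involve $Z$ only on two rectangles of volume at most $C\ell^{d_1}$ and distance at least $g/2$. So (N1) gives the required mixing bound. For $g<4\rho$, it holds after enlarging the constant.

Now $N^{1/2}w'e_n=t_nS(\mathring I_n)$ with $t_n=(|\mathring F|/|\mathring I_n|)^{1/2}=O(\lambda_n^{-d_1/2})$, and $\mathring I_n$ lies in a cube of side $\lceil\lambda_n\rceil+1$. By Proposition 3, $N^{1/2}e_n$ is bounded in $L^2$, and
$$Ee^{iN^{1/2}w'e_n}-e^{-N\operatorname{var}(w'e_n)/2}\to0.\tag{B.1}$$
In particular, (A.1) gives consistency.

**2. Linearization.** Write $\Gamma=\Gamma(\theta_0)$ and $B=B(\theta_0)$. By (1) and $Ee_n=0$,
$$\mathcal H_n=H:=\Gamma B\Gamma',\qquad \mathcal J_n=N\operatorname{var}(\Gamma Be_n).$$
Thus $\mathcal J_n$ is bounded, and $H$ is positive definite by (N3).

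With probability tending to one, $\hat\theta_n$ lies in an open ball about $\theta_0$ contained in $\Theta$. On that event, $Q_n^{(1)}(\hat\theta_n)=0$ and
$$\gamma(\hat\theta_n)-\gamma(\theta_0)=\bar\Gamma_n'(\hat\theta_n-\theta_0),\qquad \bar\Gamma_n=\int_0^1\Gamma\big(\theta_0+u(\hat\theta_n-\theta_0)\big)\,du.$$
Substitution in (1) gives the identity
$$\Gamma(\hat\theta_n)B(\hat\theta_n)\bar\Gamma_n'\,(\hat\theta_n-\theta_0)=\Gamma(\hat\theta_n)B(\hat\theta_n)\,e_n.$$
The matrices on the two sides converge in probability to $H$ and $\Gamma B$, respectively. Since $N^{1/2}e_n=O_P(1)$,
$$N^{1/2}H(\hat\theta_n-\theta_0)=N^{1/2}\Gamma Be_n+o_P(1).$$
Taking $w=B\Gamma'v$ in (B.1) proves (3).

Under the eigenvalue condition, every subsequence has a further subsequence along which $\mathcal J_n$ converges to a positive definite matrix. Along it, (3) and Lévy's continuity theorem give (4). Hence (4) holds for the whole sequence. $\square$

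## APPENDIX C: PROOF OF PROPOSITION 3

For complex variables, write $\operatorname{cov}(\xi,\eta)=E\xi\eta-E\xi\,E\eta$. We use the following covariance inequality (Davydov 1968; Doukhan 1994, Section 1.2.2). If $\sigma(\xi)$ and $\sigma(\eta)$ have mixing coefficient $\alpha$, then, with an absolute constant $c$,
$$|\operatorname{cov}(\xi,\eta)|\le c\,\alpha^{1-2/r}\|\xi\|_r\|\eta\|_r,\qquad 2<r\le\infty.\tag{C.1}$$
Constants $C$ below do not depend on the sets, on the side lengths, or on $t$.

**1. Variance and truncation.** For $j\ne k$, (C.1) gives
$$|\operatorname{cov}(X_j,X_k)|\le C\|X_0\|_r^2\,\|j-k\|^{-\tau(1-2/r)}.$$
The exponent $\tau(1-2/r)$ exceeds $m$, so summation proves (a).

Put
$$\Delta(A)=\big|Ee^{itS(A)}-e^{-t^2\operatorname{var}S(A)/2}\big|.$$
Replace $X_j$ by the centered version $X_j^*$ of $X_j1\{|X_j|\le\Lambda\}$, with sums $S^*(A)$. Since $e^{ix}$ and $e^{-x^2/2}$ are 1-Lipschitz, $\Delta(A)$ changes by at most $2|t|\,\|S(A)-S^*(A)\|_2$. By (a), applied to $X-X^*$, this is at most $C|t|\,|A|^{1/2}\|X_0-X_0^*\|_r$. For $A=A_n$ and $t=t_n$, the bound tends to zero as $\Lambda\to\infty$, uniformly in $n$.

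After rescaling, we may therefore assume $|X_j|\le1$. Enlarging the cubes, we may also assume that each $L_n$ is a power of two.

**2. The product of two separated sums.** Let $A$ lie in a cube whose side $L\ge2$ is a power of two. Set
$$\delta=\frac{\tau-\kappa}{2\tau+3},\qquad g=L^{1-2\delta},\qquad y=L^{m+\delta},\qquad T=L^{m/2+\delta}.$$
Fix an integer $z$ and a coordinate, say the first. Define
$$A_-=\{j\in A:j_1\le z\},\qquad A_+=A\setminus A_-,\qquad A_*=\{j\in A:j_1>z+g\},$$
and put $U=S(A_-)$ and $V=S(A_*)$. We claim that
$$E\big[\,|UV|\,;\ \max(|U|,|V|)>T\,\big]\le CL^{m-\delta}\log^2L.\tag{C.2}$$

For dyadic subcubes $D,D'$ of the same side $\ell$, put $\xi=S(A_-\cap D)$ and $\eta=S(A_*\cap D')$. These sums involve two boxes with sides at most $\ell$ and distance at least $g$. Their mixing coefficient is thus at most
$$Cg^{-\tau}\ell^\kappa=CL^{-3\delta}(\ell/L)^\kappa\le CL^{-3\delta}(\ell/L)^{2m}.\tag{C.3}$$

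Call the pair $(D,D')$ *bad* if $|\xi\eta|>y$, and let $\nu$ be the number of bad pairs of all sides. Start with the pair consisting of two copies of the whole cube. Repeatedly replace a bad pair by its $4^m$ pairs of children. The procedure stops, because pairs of side one are never bad. It expresses $UV$ as a sum of at most $1+4^m\nu$ products $\xi\eta$, none exceeding $y$ in absolute value. Hence
$$|UV|\le y(1+4^m\nu).\tag{C.4}$$

We now bound $E\nu$. Since $|\xi|,|\eta|\le L^m\le y$, a bad pair has $|\xi|>1$. It therefore satisfies
$$|\xi|>2^k\quad\text{and}\quad|\eta|>y/2^{k+1}$$
for some integer $0\le k<m\log_2L$. For each $k$, Chebyshev's inequality, (a), and (C.3) bound the probability of this event by
$$\frac{4\,E\xi^2\,E\eta^2}{y^2}+CL^{-3\delta}(\ell/L)^{2m}\le CL^{-2\delta}(\ell/L)^{2m}.$$
There are $(L/\ell)^{2m}$ pairs of side $\ell$, and $O(\log L)$ values of each of $\ell$ and $k$. So $E\nu\le CL^{-2\delta}\log^2L$.

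Chebyshev's inequality also gives $P\{\max(|U|,|V|)>T\}\le CL^{-2\delta}$. By (C.4), the left side of (C.2) is at most $y$ times this probability plus $4^my\,E\nu$. This proves the claim.

**3. One cut.** Let $W=S(A_+)$, and let $f:\mathbb R\to\mathbb C$ be 1-Lipschitz with $f(0)=0$. We show that
$$|\operatorname{cov}(f(U),f(W))|\le CL^{m-\delta}\log^2L.\tag{C.5}$$

The corridor $A_+\setminus A_*$ has at most $gL^{m-1}$ points. By (a), replacing $W$ by $V$ changes the covariance by at most
$$\|U\|_2\|W-V\|_2\le CL^{m-\delta}.$$

Next replace $f$ by $f_T(x)=f(x)1\{|x|\le T\}$. The expectation of the product changes by at most the left side of (C.2). The product of the expectations changes by at most
$$\big(EU^2\,E|V|+E|U|\,EV^2\big)/T\le CL^{m-\delta}.$$
Finally, (C.1) with $r=\infty$ and (C.3) with $\ell=L$ give
$$|\operatorname{cov}(f_T(U),f_T(V))|\le CT^2L^{-3\delta}=CL^{m-\delta}.$$
This proves (C.5).

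Apply (C.5) with $f(x)=(e^{itx}-1)/t$, for $t\neq0$, and with $f(x)=x$. The first choice compares $Ee^{it(U+W)}$ with $Ee^{itU}Ee^{itW}$. The second compares $\operatorname{var}(U+W)$ with $\operatorname{var}U+\operatorname{var}W$. All characteristic functions have modulus at most one, and $e^{-x}$ is 1-Lipschitz on $x\ge0$. Hence
$$\Delta(A)\le\Delta(A_-)+\Delta(A_+)+Ct^2L^{m-\delta}\log^2L.\tag{C.6}$$

**4. Summing over the cuts.** A dyadic cube is separated into its children by $2^m-1$ cuts, and (C.6) applies to each of them. Continue down to cubes of side $\ell$, a fixed power of two. There are $(L/u)^m$ dyadic cubes of side $u$, so the errors total at most
$$Ct^2L^m\sum_{u=2\ell,4\ell,\dots}u^{-\delta}\log^2u\le Ct^2L^m\ell^{-\delta/2}.$$

For a cube $D$ of side $\ell$, the sum $S(A\cap D)$ is centered and bounded by $\ell^m$. Taylor's formula gives $\Delta(A\cap D)\le C|t|^3\ell^{3m}$ when $|t|\ell^m\le1$, and this bound is trivial otherwise. Adding over the $(L/\ell)^m$ such cubes,
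$$\Delta(A)\le CL^m\big(|t|^3\ell^{2m}+t^2\ell^{-\delta/2}\big).$$
Take $A=A_n$, $L=L_n$, and $t=t_n=O(L_n^{-m/2})$. Then $\limsup_n\Delta(A_n)\le C\ell^{-\delta/2}$. Letting $\ell\to\infty$ proves (b). $\square$

## REFERENCES

Bevilacqua, M., and Gaetan, C. (2015), "Comparing Composite Likelihood Methods Based on Pairs for Spatial Gaussian Random Fields," *Statistics and Computing*, 25, 877–892.

Bevilacqua, M., Gaetan, C., Mateu, J., and Porcu, E. (2012), "Estimating Space and Space-Time Covariance Functions for Large Data Sets: A Weighted Composite Likelihood Approach," *Journal of the American Statistical Association*, 107, 268–280.

Bolthausen, E. (1982), "On the Central Limit Theorem for Stationary Mixing Random Fields," *The Annals of Probability*, 10, 1047–1050.

Calderón, A. P., and Zygmund, A. (1952), "On the Existence of Certain Singular Integrals," *Acta Mathematica*, 88, 85–139.

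Curriero, F., and Lele, S. (1999), "A Composite Likelihood Approach to Semivariogram Estimation," *Journal of Agricultural, Biological and Environmental Statistics*, 4, 9–28.

Davydov, Yu. A. (1968), "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 13, 691–696.

Doukhan, P. (1994), *Mixing: Properties and Examples*, New York: Springer.

Ferguson, T. S. (1958), "A Method of Generating Best Asymptotically Normal Estimates With Application to the Estimation of Bacterial Densities," *The Annals of Mathematical Statistics*, 29, 1046–1062.

Gabetta, E., Toscani, G., and Wennberg, B. (1995), "Metrics for Probability Distributions and the Trend to Equilibrium for Solutions of the Boltzmann Equation," *Journal of Statistical Physics*, 81, 901–934.

Guyon, X. (1995), *Random Fields on a Network*, New York: Springer.

Holroyd, A. E., and Liggett, T. M. (2016), "Finitely Dependent Coloring," *Forum of Mathematics, Pi*, 4, e9.

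Ibragimov, I. A. (1975), "A Note on the Central Limit Theorem for Dependent Random Variables," *Theory of Probability and Its Applications*, 20, 135–141.

Ibragimov, I. A., and Linnik, Yu. V. (1971), *Independent and Stationary Sequences of Random Variables*, Groningen: Wolters-Noordhoff.

Lahiri, S. N., Lee, Y., and Cressie, N. (2002), "On Asymptotic Distribution and Asymptotic Efficiency of Least Squares Estimators of Spatial Variogram Parameters," *Journal of Statistical Planning and Inference*, 103, 65–85.

Li, B., Genton, M. G., and Sherman, M. (2008), "On the Asymptotic Joint Distribution of Sample Space-Time Covariance Estimators," *Bernoulli*, 14, 228–248.

Tempelman, A. (1992), *Ergodic Theorems for Group Actions*, Dordrecht: Kluwer.

Tsirelson, B. (2016), "Linear Response and Moderate Deviations: Hierarchical Approach. I," arXiv preprint.
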